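# Exact auxiliary statistics for large-scale two-sample inference with unequal variances

Claude

*Autonomous unpublished manuscript*

**Summary.** Covariate-assisted two-sample testing relies on an auxiliary statistic that is independent of the primary statistic under the null hypothesis. With unknown and unequal variances, the available constructions are only asymptotically independent. We ask which statistics are exactly independent of Welch's $t$-statistic, and we find all of them for Gaussian samples of any sizes $n_x,n_y\ge2$. A statistic that is independent of Welch's statistic under every null distribution is independent of the whole sufficient statistic, so it carries no information. Independence from the absolute value, or from the Welch–Satterthwaite $p$-value, already forces the null law of the auxiliary statistic to be free of the common mean. The residual dependence matters. Applied to the usual plug-in pair, the population version of covariate-assisted ranking and screening (CARS) can have false discovery rate tending to 1 when $m$ hypotheses are tested with $o(\log^3m)$ observations. We then show that, with at least four observations per sample, Scheffé's statistic has an informative auxiliary statistic that is exactly independent of it on any prescribed bounded range. We determine the cost in variance and give a nearly matching lower bound for balanced samples.

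*Keywords*: Ancillarity; Behrens–Fisher problem; Completeness; False discovery rate; Independent filtering; Welch's test

## 1. Introduction

When two conditions are compared on many features, the overall level of a feature often indicates whether it is likely to be differential. Cai *et al.* (2019) exploited this by pairing the difference of the two sample means with their precision-weighted sum. For Gaussian data with known variances, the two statistics are independent. The sum can therefore be used to rank the hypotheses without changing the null distribution of the difference. This principle underlies their CARS procedure, as well as independent filtering (Bourgon *et al.*, 2010) and hypothesis weighting (Ignatiadis and Huber, 2021).

In practice the variances are unknown. If they are equal, the grand mean and the total variance are exactly independent of Student's statistic under the null hypothesis (Basu, 1955; Bourgon *et al.*, 2010). If they may differ, the usual approach is to estimate the weights and appeal to asymptotic independence (Liu, 2014; Cai *et al.*, 2019, section 3.6). In the discussion of Cai *et al.* (2019), Goeman and Solari suggested the total variance as an alternative, and the authors objected that heteroscedasticity destroys its independence. This exchange leaves a more basic question unasked. *With unknown and unequal variances, is any informative statistic independent of the primary statistic?*

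We show that none is. Welch's statistic is one dimensional and unchanged by a common shift or rescaling of the data. Yet independence from it, required only under the Gaussian null distributions, implies independence from both sample means and both sample variances. No smoothness or invariance is assumed of the auxiliary statistic, and randomization is allowed. The main step is a completeness property. The null family in the Behrens–Fisher problem is a standard example of an incomplete family, and we prove that it becomes boundedly complete after conditioning on Welch's statistic.

Section 2 gives the characterization, treats two-sided $p$-values and shows how the plug-in pair can fail. Section 3 removes the obstruction, on a bounded range, by changing the primary statistic. Section 4 relates the results to earlier work and Section 5 lists open issues. The proofs are in Appendix A.

## 2. Statistics that are independent of Welch's statistic

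### 2.1. Problem formulation

We first consider a single feature. Let $X_1,\dots,X_{n_x}\sim N(\mu_x,\sigma_x^2)$ and $Y_1,\dots,Y_{n_y}\sim N(\mu_y,\sigma_y^2)$ be independent, with $n_x,n_y\ge2$ and $n=n_x+n_y$. Let $S_x^2=n_x^{-1}\sum_j(X_j-\bar X)^2$ and define $S_y^2$ similarly. Then $\mathbf S=(\bar X,\bar Y,S_x^2,S_y^2)$ is sufficient. Write
$$
D=\bar X-\bar Y,\qquad u=n_x/\sigma_x^2,\qquad v=n_y/\sigma_y^2,\qquad s=u+v,\qquad h=uv/s=1/\mathrm{var}(D).
$$
A *null distribution* has $\mu_x=\mu_y=\mu$, with $\mu\in\mathbb R$ and $u,v>0$ arbitrary. In this notation, the known-variance pair of Cai *et al.* (2019) is
$$
(T_1^*,T_2^*)=\bigl(D\sqrt h,\ (u\bar X+v\bar Y)/\sqrt s\bigr).\tag{2.1}
$$
Their *plug-in pair* replaces $\sigma_x^2$ and $\sigma_y^2$ by $S_x^2$ and $S_y^2$.

Fix $a,b>0$ with $a+b=1$, and consider the primary statistic
$$
T=D/(aS_x^2+bS_y^2)^{1/2}.\tag{2.2}
$$
Up to constant factors, this covers the plug-in primary statistic ($a=n_y/n$), Welch's statistic ($a=(n_y-1)/(n-2)$) and Student's pooled statistic ($a=n_x/n$).

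An *auxiliary statistic* $A$ is any measurable function of the two samples and of independent randomization, with values in any measurable space. By sufficiency, the functions
$$
\phi_E=\mathbb P(A\in E\mid\mathbf S)
$$
do not depend on the parameters. Identities between such functions are understood almost everywhere.

### 2.2. The characterization

*Theorem 1.* Let $T$ be given by equation (2.2), and let $A$ be an auxiliary statistic.

(a) Let $0<L\le\infty$. Then $A$ and $T$ are independent given $|T|\le L$, under every null distribution, if and only if there is a fixed probability measure $\Pi$ such that $\phi_E=\Pi(E)$ on $\{|T|\le L\}$ for all $E$. In particular, $A$ is independent of $T$ under every null distribution if and only if, for all $(\mu_x,\mu_y,\sigma_x,\sigma_y)$, it is independent of $\mathbf S$ and has law $\Pi$.

(b) $A$ and $|T|$ are independent under every null distribution if and only if there are a fixed probability measure $\Pi$ and functions $\psi_E$ such that
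$$
\phi_E=\Pi(E)+\operatorname{sgn}(D)\,\psi_E(|D|,S_x^2,S_y^2)\qquad\text{for all }E.
$$

(c) $(T,A)$ and $(-T,A)$ have the same law under every null distribution if and only if every $\phi_E$ is a function of $(|D|,S_x^2,S_y^2)$.

Part (a) answers our question. If $A$ obeys the independence principle exactly, then under any prior on the means and variances
$$
\mathbb P(\mu_x=\mu_y\mid T,A)=\mathbb P(\mu_x=\mu_y\mid T).
$$
The CARS oracle statistic thus reduces to the univariate local false discovery rate.

Parts (b) and (c) cover two weaker requirements, which are natural for two-sided tests and for sign flipping methods respectively. In both cases the joint law of $(T,A)$ is unchanged when the same constant is added to $\mu_x$ and $\mu_y$, whether or not the null hypothesis holds. Hence $A$ cannot distinguish a feature that is absent in both conditions from one that is equally active in both. The auxiliary sequence in CARS is designed to make exactly this distinction.

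*Remark 1.* The difference $\mathbb P(A\in E,T\in J)-\mathbb P(A\in E)\mathbb P(T\in J)$ is real analytic in $(\mu,u,v)$. A statistic that is not independent of $\mathbf S$ is therefore independent of $T$ only on a Lebesgue null set of null parameters. Confining the variances to small intervals does not help.

At fixed sample sizes, approximate independence also has a cost.

*Corollary 1.* Fix $n_x$ and $n_y$. Suppose that auxiliary statistics $A_k$ satisfy
$$
\sup_{E,J}|\mathbb P(A_k\in E,T\in J)-\mathbb P(A_k\in E)\mathbb P(T\in J)|\to0
$$
under each null distribution. Then the total variation distance between the laws of $A_k$ at any two fixed parameter values, null or not, tends to 0.

### 2.3. Two-sided *p*-values with estimated degrees of freedom

The usual $p$-value for Welch's test depends on $|T|$ and also on
$$
\beta=aS_x^2/(aS_x^2+bS_y^2).
$$
Call a statistic $P$ a *regular p-value* if $\{P\le x\}=\{|T|\ge\ell_x(\beta)\}$ for $0<x<1$, where the critical values satisfy the following two conditions. Uniformity of $P$ is not required.

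*Condition 1.* $\inf_\beta\ell_x(\beta)\to\infty$ as $x\downarrow0$.

*Condition 2.* $\ell_x(\beta)/(1-x)\to k(\beta)$ uniformly as $x\uparrow1$, where $k$ is positive, bounded and real analytic on $(0,1)$.

The Welch–Satterthwaite $p$-value is regular. Its degrees of freedom, $\{\beta^2/(n_x-1)+(1-\beta)^2/(n_y-1)\}^{-1}$, are analytic in $\beta$ and lie in $[1,n-2]$. The function $k$ is proportional to the reciprocal of the corresponding $t$-density at 0.

*Theorem 2.* Suppose that $A$ is independent of a regular $p$-value under every null distribution. Then the null law of $A$ depends on $(\mu,\sigma_x,\sigma_y)$ at most through $\sigma_x^2/n_x+\sigma_y^2/n_y$. In particular, it does not depend on $\mu$.

Thus a filter that is exactly independent of the Welch–Satterthwaite $p$-value passes a null feature with the same probability whatever its mean level.

### 2.4. Effect of the residual dependence

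Consider $m$ independent and identically distributed features. Let $f$ be the joint density of a primary and an auxiliary statistic. Let $f_{10}$ be the exact null density of the primary statistic, and $P(t_1)$ its two-sided $p$-value. For $\tau\in(0,1)$, the CARS score is
$$
T^\tau(t_1,t_2)=\frac{q^\tau(t_2)f_{10}(t_1)}{f(t_1,t_2)},\qquad q^\tau(t_2)=\frac1{1-\tau}\int_{P(t_1)>\tau}f(t_1,t_2)\,\mathrm dt_1.\tag{2.3}
$$
The *population CARS rule* rejects the hypotheses with the $k$ smallest scores, where $k$ is the largest number for which their average is at most $\alpha$. It involves no density estimation. Under null independence its false discovery rate FDR is at most $\alpha$ (Cai *et al.*, 2019, proposition 2).

*Proposition 1.* Fix $\alpha,\tau\in(0,1)$. Let $2\le n_x=n_y=o(\log^3m)$, and let all errors be Gaussian with the same variance. Let each feature have $\mu_x=\mu_y$, equal to $\mu_m$ with probability $m^{-1/2}$ and to 0 otherwise. Then $\mu_m$ can be chosen so that the population CARS rule, applied to the plug-in pair, has $\mathrm{FDR}\to1$ as $m\to\infty$.

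Here the mean vectors are sparse and the $p$-values are exactly uniform, so the procedure of Benjamini and Hochberg (1995) has $\mathrm{FDR}=\alpha$. CARS fails because, at a large baseline, the plug-in auxiliary statistic mainly measures the sample variances. The score then favours features whose variances happen to be underestimated. This does not contradict proposition 6 of Cai *et al.* (2019), which concerns the limiting law of a single pair.

## 3. An exact pair

### 3.1. Constructing the primary and auxiliary statistics

By theorem 1, part (a), the primary statistic must change even if independence is wanted only on a bounded range. Let $\nu=\min(n_x,n_y)-1\ge3$. Take $\nu$ fixed orthonormal contrasts of each sample, and divide them by $\sqrt{n_x}$ and $\sqrt{n_y}$ respectively. This gives vectors $\mathbf U\sim N(0,I_\nu/u)$ and $\mathbf V\sim N(0,I_\nu/v)$, independent of each other and of the sample means. Put
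$$
\mathbf D=\mathbf U-\mathbf V,\qquad\mathbf M=(\mathbf U+\mathbf V)/2,\qquad T^\circ=D\sqrt\nu/\|\mathbf D\|.
$$
The statistic $T^\circ$ is that of Scheffé (1943).

Let $R_1,\dots,R_{\nu-1}$ be the co-ordinates of $\mathbf M$ along an orthonormal basis of $\mathbf D^\perp$, chosen as a measurable function of $\mathbf D$. For $0<L<\infty$, define
$$
\hat\mu_L=\frac{\bar X+\bar Y}2-\frac{\mathbf D^{\mathrm T}\mathbf M}{\|\mathbf D\|^2}D+\Bigl\{\frac{(L^2-T^{\circ2})_+}{\nu}\Bigr\}^{1/2}R_1,\tag{3.1}
$$
$$
A^\circ=\hat\mu_L\Big/\Bigl\{\frac{1+L^2/\nu}{\nu-2}\sum_{j=2}^{\nu-1}R_j^2\Bigr\}^{1/2}.
$$
The second term in equation (3.1) estimates the precision weights by regression. The resulting estimator has a conditional variance that grows with $|T^\circ|$. The third term uses one residual to raise this variance to a constant.

*Theorem 3.*

(a) For all parameter values, $T^\circ$ is non-central $t_\nu$ with non-centrality $(\mu_x-\mu_y)\sqrt h$. Put $\eta=(u\mu_x+v\mu_y)/s$. Conditionally on $T^\circ$, on the event $|T^\circ|\le L$,
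$$
\hat\mu_L\sim N\{\eta,\ (1+L^2/\nu)/s\},
$$
and $A^\circ$ is non-central $t_{\nu-2}$ with non-centrality $\eta\{s/(1+L^2/\nu)\}^{1/2}$. Thus both are independent of $T^\circ$ given $|T^\circ|\le L$.

(b) Suppose that $L\to\infty$, that $L^2/\nu\to0$ and that the means of $T_1^*$ and $T_2^*$ remain bounded. Then $(T^\circ,A^\circ)-(T_1^*,T_2^*)\to0$ in probability.

### 3.2. False discovery rate control

*Corollary 2.* Consider $m$ independent features with Gaussian errors, each summarized by $(T^\circ,A^\circ)$.

(a) Let the parameter vectors $(\mu_x,\mu_y,\sigma_x,\sigma_y)$ be drawn independently from any distribution, and let $\mathbb P(|t_\nu|>L)\le\tau$. Use score (2.3) when $|T^\circ|\le L$. Otherwise use $f_{10}(T^\circ)/f_1(T^\circ)$, where $f_1$ is the marginal density of $T^\circ$. Then the population CARS rule has $\mathrm{FDR}\le\alpha$.

(b) Suppose that a procedure has $\mathrm{FDR}\le\alpha$ whenever the $m$ pairs are independent and each null primary statistic is $t_\nu$ and independent of its auxiliary statistic. Applied to the pairs $(T^\circ,A^\circ)$, it has
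$$
\mathrm{FDR}\le\alpha+m\,\mathbb P(|t_\nu|>L)
$$
for all means and variances.

Both statements hold for every $m$ and every $\nu\ge3$.

### 3.3. The cost of exactness

With known variances, the precision-weighted mean has variance $1/s$. Estimator (3.1) multiplies this by $1+L^2/\nu$. For balanced samples, little of this factor can be saved.

*Theorem 4.* Let $n_x=n_y=\nu+1$. Suppose that, under every null distribution and given $|T^\circ|\le L$, a statistic $\hat\mu$ is independent of $T^\circ$ and has mean $\mu$. Then, under every null distribution with $\sigma_x=\sigma_y$,
$$
s\operatorname{var}(\hat\mu\mid|T^\circ|\le L)\ \ge\ \frac{1+L^2/\nu}{1+L^2/\{\nu(\nu+1)\}}.
$$

The upper and lower bounds are asymptotically equal when $L=o(\nu)$. In view of corollary 2, part (b), it is natural to choose $L$ so that $m\,\mathbb P(|t_\nu|>L)=\varepsilon$ for a small $\varepsilon$. Then
$$
1+L^2/\nu\le(m/\varepsilon)^{2/\nu},\tag{3.2}
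$$
and the ratio of the two sides tends to 1 as $\nu\to\infty$.

For fixed $\varepsilon$ and $\nu\sim c\log m$, the smallest worst-case variance factor in the setting of theorem 4 therefore tends to $\exp(2/c)$. Our factor tends to 1 as soon as $\nu/\log m\to\infty$, whereas the plug-in pair can fail whenever $\nu=o(\log^3m)$. For the simulation design of Cai *et al.* (2019), with $n_x=50$, $n_y=60$ and $m=5000$, bound (3.2) is 1.71 at $\varepsilon=0.01$.

*Remark 2.* The primary statistic has its own cost. It has $\nu$ degrees of freedom, rather than up to $n-2$, and it depends on the ordering of the observations. The contrasts must be fixed before the data are seen.

## 4. Connections with existing work

### 4.1. Auxiliary statistics in multiple testing

The closest exact results are those of Bourgon *et al.* (2010), whose null model has the same distribution in both groups. For unequal variances, Liu (2014) proved asymptotic FDR-control for uncorrelated screening with a plug-in pair, assuming sample sizes of order at least $(\log m)^\zeta$ with $\zeta>5$. Cai *et al.* (2019) and Xia *et al.* (2020) also rely on asymptotic independence. These results allow non-Gaussian errors, which our construction does not. Theorem 1 shows that their independence statements have no exact counterpart, even for Gaussian errors and a different auxiliary statistic.

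Ling *et al.* (2025) treat unequal variances at fixed sample sizes by estimating the distribution of the variances across features. Their guarantees are asymptotic in $m$ and averaged over that distribution, or over the features, so theorem 1 does not apply to them. Dharamshi *et al.* (2024) showed that a single Gaussian vector with unknown covariance cannot be non-trivially decomposed into independent pieces from which it can be recovered. We have replicated data and impose no recovery condition, but we prescribe one of the pieces.

### 4.2. Completeness and the Behrens–Fisher problem

Continuation to complex variances is the method by which Linnik (1968) studied similar tests in the Behrens–Fisher problem, and we borrow it. The null family has many bounded unbiased estimators of zero; see Wijsman (1958) for a general construction. Lemma 1 below shows that none survives conditioning on $T$.

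After continuation, the conditional expectation becomes a twisted convolution with Gaussian kernels centred on a line. Injectivity on lines of the related twisted spherical means was studied by Srivastava (2014), under integrability assumptions. Our functions need not decay, so the zeros of the Hermite polynomials are a real obstacle. We remove it by varying the strength of the twist.

The regression step in equation (3.1) is the covariance adjustment of Rao (1967). Giving up precision to obtain a prescribed conditional variance goes back to Stein (1945).

## 5. Discussion

With unequal variances, the primary and auxiliary statistics cannot be chosen separately. Welch's and Scheffé's statistics agree to first order in large samples, but only the latter has an informative auxiliary statistic that is exactly independent of it on a bounded range. We close with three open issues.

(a) *Can weaker requirements be met with Welch's statistic?* We have not ruled out independence from $|T|$ on a bounded range only. Nor have we ruled out $p$-values that are conservative given $A$ without being independent of it.

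(b) *Can theorem 2 be completed?* For the Welch–Satterthwaite $p$-value, we do not know whether the null law of $A$ can really depend on $\mathrm{var}(D)$.

(c) *Which primary statistic is best?* Theorem 4 concerns Scheffé's statistic and balanced samples. The optimal trade-off between the power of the primary statistic and the precision of an exact auxiliary statistic is unknown.

## Appendix A: Proofs of main theorems

### A.1. Preliminaries

Use the co-ordinates $t=|T|$, $M=a\bar X+b\bar Y$, $r=D/t$ and $\beta$ for $\mathbf S$. Then
$$
D=tr,\quad\bar X=M+bD,\quad\bar Y=M-aD,\quad S_x^2=\beta r^2/a,\quad S_y^2=(1-\beta)r^2/b.
$$
Let $\rho$ be the beta distribution with parameters $(n_x-1)/2$ and $(n_y-1)/2$. Put $\mathrm d\varpi=|r|^{n-2}\,\mathrm dM\,\mathrm dr\,\rho(\mathrm d\beta)$. The null density of $\mathbf S$ with respect to $\mathrm dt\,\mathrm d\varpi$ is $Cu^{n_x/2}v^{n_y/2}\Lambda$, where
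$$
\Lambda=\Lambda_0e^{-gr^2/2},\qquad\Lambda_0=e^{-u(\bar X-\mu)^2/2-v(\bar Y-\mu)^2/2},\qquad g=u\beta/a+v(1-\beta)/b.
$$
Throughout, $C$ denotes a positive constant that may change between appearances.

If $\phi$ is bounded, $\int\phi\Lambda\,\mathrm d\varpi$ is continuous in the parameters. Using a countable dense set of parameters, we may therefore choose the exceptional set of $t$ in each conditional identity below to be the same for all null distributions. The integral is also holomorphic in $(u,v)$ on $\mathcal U=\{\operatorname{Re}u>0,\operatorname{Re}v>0\}$. On $\mathcal U$, both $g$ and $h$ have positive real parts.

We shall repeatedly substitute
$$
u=as-\mathrm id,\qquad v=bs+\mathrm id,\qquad s>0,\ d\in\mathbb R.\tag{A.1}
$$
Direct calculation gives
$$
g=s+\mathrm id\,\frac{a-\beta}{ab},\qquad h=abs+\frac{d^2}s+\mathrm id(a-b),
$$
$$
\Lambda_0=\exp\Bigl\{-\frac{s(M-\mu)^2}2+\mathrm idD(M-\mu)-\frac{sabD^2}2+\frac{\mathrm id(b-a)D^2}2\Bigr\}.\tag{A.2}
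$$

Let $\mathcal C=C_c^\infty(\mathbb R\setminus\{0\})$. For $\chi\in\mathcal C$, write $\check\chi(\mu)=\int\chi(\omega)e^{\mathrm i\omega\mu}\mathrm d\omega$. For real $w$,
$$
\int\check\chi(\mu)e^{-s(M-\mu)^2/2+\mathrm iw(M-\mu)}\mathrm d\mu=\sqrt{\frac{2\pi}s}\int\chi(\omega)e^{\mathrm i\omega M-(\omega-w)^2/(2s)}\mathrm d\omega.\tag{A.3}
$$
If $|f(M,r)|\le C|r|^{n-2}$, define the tempered distribution $\hat f$ by
$$
\langle\hat f,G\rangle=\iint f(M,r)\Bigl\{\int G(\omega,r)e^{\mathrm i\omega M}\mathrm d\omega\Bigr\}\mathrm dM\,\mathrm dr.
$$
A bounded function whose Fourier transform is supported at the origin is constant. Hence, if $\hat f$ vanishes on $\{\omega\ne0,r\ne0\}$, then $f$ does not depend on $M$.

### A.2. Two lemmas

*Lemma 1.* Fix $t>0$. Let $\phi(M,r,\beta)$ be bounded, and suppose that $\int\phi\Lambda\,\mathrm d\varpi=0$ for all $\mu\in\mathbb R$ and $u,v>0$. Then $\phi$ does not depend on $M$ and is odd in $r$.

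In particular, $\phi=0$ if it vanishes for one sign of $r$. This is bounded completeness given $T$.

*Proof.* The identity extends to $\mathcal U$. Make substitution (A.1) with $d>0$, and put
$$
\kappa=(1+abt^2)^{1/2},\qquad\xi(\beta)=(b-a)t^2+\frac{\beta-a}{ab},
$$
$$
f_d(M,r)=|r|^{n-2}\int\phi(M,r,\beta)e^{\mathrm idr^2\xi(\beta)/2}\rho(\mathrm d\beta).
$$
Integrate the identity against $\check\chi(\mu)$. Equations (A.2) and (A.3) give
$$
\Bigl\langle\hat f_d,\ \chi(\omega)\exp\Bigl\{-\frac{s\kappa^2r^2}2-\frac{(\omega-dtr)^2}{2s}\Bigr\}\Bigr\rangle=0\qquad(s>0,\ \chi\in\mathcal C).\tag{A.4}
$$

*Step 1: Hermite expansion.* Put
$$
B=dt/\kappa,\qquad x=\omega/\sqrt{2B},\qquad y=x-\kappa r\sqrt{2B},\qquad s=B\,\frac{1+\zeta}{1-\zeta},
$$
where $-1<\zeta<1$. Let $H_k$ be the orthonormal Hermite functions. By Mehler's formula, the exponential in equation (A.4) equals
$$
\exp\Bigl\{-\frac{1+\zeta}{1-\zeta}\frac{(x-y)^2}4-\frac{1-\zeta}{1+\zeta}\frac{(x+y)^2}4\Bigr\}=\{\pi(1-\zeta^2)\}^{1/2}\sum_{k\ge0}\zeta^kH_k(x)H_k(y).
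$$
After multiplication by $\chi(\omega)$, the left-hand side is a smooth function of $\zeta$ with values in the Schwartz space. Dividing by $(1-\zeta^2)^{1/2}$ and differentiating at $\zeta=0$, we obtain
$$
\langle\hat f_d,\chi(\omega)H_k(x)H_k(y)\rangle=0\qquad(k\ge0,\ d>0,\ \chi\in\mathcal C).
$$

*Step 2: removing the zeros.* Fix $k$ and $\chi$. For large $d$, $x$ is small and non-zero on the support of $\chi$, so $H_k(x)$ has no zero there. Replacing $\chi$ by $\chi/H_k(x)$ shows that
$$
\Gamma(d)=\langle\hat f_d,\chi(\omega)H_k(y)\rangle
$$
vanishes for all large $d$.

The function $\Gamma$ is real analytic on $(0,\infty)$. To see this, take complex $d$ near $d_0>0$. Then $|f_d|\le C|r|^{n-2}\exp(C|\operatorname{Im}d|r^2)$. Since $y^2/2=\omega^2/(4B)-\omega\kappa r+B\kappa^2r^2$, the function $\chi(\omega)H_k(y)$ and its first two $\omega$-derivatives are $O(e^{-cr^2})$ for a fixed $c>0$. Two integrations by parts in $\omega$ supply a factor $(1+M^2)^{-1}$. The integral defining $\Gamma$ is thus dominated in a complex neighbourhood of $d_0$. It follows that $\Gamma(d)=0$ for all $d>0$.

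The span of the $H_k$ is dense in the Schwartz space, and $(\omega,y)$ are linear co-ordinates on the plane. Hence $\hat f_d=0$ on $\{\omega\ne0\}$, and $f_d$ does not depend on $M$. For each shift $w$ and almost every $(M,r)$, we therefore have
$$
\int\{\phi(M+w,r,\beta)-\phi(M,r,\beta)\}e^{\mathrm idr^2\xi(\beta)/2}\rho(\mathrm d\beta)=0
$$
for all rational $d>0$. The integral is entire in $d$, and $\xi$ is affine and non-constant. By uniqueness of Fourier transforms, $\phi$ does not depend on $M$.

*Step 3: oddness.* Integrating out $M$ gives
$$
\int\Lambda\,\mathrm dM=\sqrt{2\pi/s}\;e^{-(\lambda_xS_x^2+\lambda_yS_y^2)/2},\qquad(\lambda_x,\lambda_y)=(u+at^2h,\ v+bt^2h).\tag{A.5}
$$
The map $(u,v)\mapsto(\lambda_x,\lambda_y)$ has Jacobian $\kappa^2$ at $(a,b)$, so its image contains an open set. Uniqueness of Laplace transforms gives $\phi(r,\beta)+\phi(-r,\beta)=0$. $\square$

*Lemma 2.* Let $I\subset(0,\infty)$ be an interval of positive length, and let $\psi(t,r,\beta)$ be bounded. Suppose that, under every null distribution, $\mathbb E(\psi\mid|T|)=c(u,v)$ on $\{|T|\in I\}$. Then $c$ is constant.

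*Proof.* Write $c=G_1/G_0$, where $G_1=\mathbb E\{\psi\,\mathbb I(|T|\in I)\}$ and $G_0=\mathbb P(|T|\in I)$. Both extend holomorphically to $\mathcal U$. By equation (A.5), for almost every $t\in I$,
$$
G_1(u,v)\,Z_t(\lambda_x,\lambda_y)=G_0(u,v)\,F_t(\lambda_x,\lambda_y).\tag{A.6}
$$
Here
$$
F_t(\lambda_x,\lambda_y)=\iint\psi\,e^{-(\lambda_xS_x^2+\lambda_yS_y^2)/2}|r|^{n-2}\mathrm dr\,\rho(\mathrm d\beta),
$$
and $Z_t$ is the same integral with $\psi=1$. The map in equation (A.5) sends $\mathcal U$ into itself, so equation (A.6) holds on $\mathcal U$.

Fix $d>0$ in expression (A.1), and let $s$ range over the right half-plane. The functions $G_0$ and $Z_t(\lambda_x,\lambda_y)$ are homogeneous in $(u,v)$ and positive at $(a,b)$. Neither therefore vanishes for large real $s$. Thus $c_d(s)=G_1/G_0$ is meromorphic and equals $F_t/Z_t$.

Now $(\lambda_x,\lambda_y)$ depends on $s$ only through
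$$
s+t^2h=\kappa^2(s+B^2/s)+\mathrm it^2d(a-b),\qquad B=dt/(1+abt^2)^{1/2}.
$$
Consequently $c_d(s)=c_d(B^2/s)$. Fix a point $s>0$ that is not a pole, and vary $t$. Since $B$ is strictly increasing in $t$, the function $c_d$ takes the same value at uncountably many points. It is therefore constant.

With $\partial=a\,\partial/\partial u+b\,\partial/\partial v$, we have shown that $G_0\,\partial G_1-G_1\,\partial G_0$ vanishes at all points (A.1) with $s,d>0$. By the identity theorem it vanishes on $\mathcal U$. For real parameters, this gives $c(u,v)=c(u+aw,v+bw)$ for all $w>0$. In particular, $c(aw,bw)=c(a,b)$.

As $w\to\infty$, the total variation distance between the null distributions with parameters $(0,u+aw,v+bw)$ and $(0,aw,bw)$ tends to 0, by rescaling. Also $G_0(aw,bw)=G_0(a,b)>0$. Hence $c(u,v)=c(a,b)$. $\square$

### A.3. Proof of theorem 2

Fix $E$, and put $\phi=\phi_E$, $c(\mu,u,v)=\mathbb E\phi$ and $n'=(n-1)/2$. We compute $c$ by conditioning first on very small $p$-values and then on very large ones. We then show that the two expressions can agree only if $c$ is free of $\mu$.

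*Step 1: small p-values.* In the co-ordinates $(M,D,t,\beta)$, the dominating measure is $|D|^{n-2}\mathrm dM\,\mathrm dD\;t^{1-n}\mathrm dt\,\rho(\mathrm d\beta)$, and $\Lambda=\Lambda_0\exp\{-gD^2/(2t^2)\}$. Let $\pi_x$ be the probability measure proportional to $t^{1-n}\,\mathbb I\{t\ge\ell_x(\beta)\}\,\mathrm dt\,\rho(\mathrm d\beta)$.

Along some sequence $x\downarrow0$, the functions $\int\phi\,\mathrm d\pi_x$ converge weak\* in $L^\infty$ to a function $\phi_\infty(M,D)$. We have $c=\mathbb E(\phi\mid P\le x)$ for every $x$. Condition 1 and dominated convergence therefore give
$$
c=Cs^{1/2}h^{n'}\iint\phi_\infty\Lambda_0|D|^{n-2}\,\mathrm dM\,\mathrm dD.\tag{A.7}
$$

*Step 2: large p-values.* Return to the co-ordinates $(M,r,t,\beta)$. By condition 2, the functions $(1-x)^{-1}\int_0^{\ell_x(\beta)}\phi\,\mathrm dt$ are uniformly bounded as $x\uparrow1$. Let $\phi_0(M,r,\beta)$ be a weak\* limit along a sequence.

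As $t\to0$, $\Lambda$ tends to $\exp\{-s(M-\mu)^2/2-gr^2/2\}$. It is dominated by the same expression with $\min(u,v)$ in place of $s$. Since $c=\mathbb E(\phi\mid P>x)$, we obtain
$$
c=Cs^{1/2}Z^{-1}\int F(M)e^{-s(M-\mu)^2/2}\,\mathrm dM,\tag{A.8}
$$
where
$$
F(M)=\iint\phi_0e^{-gr^2/2}|r|^{n-2}\mathrm dr\,\rho(\mathrm d\beta),\qquad Z=\int k(\beta)g^{-n'}\rho(\mathrm d\beta).
$$

*Step 3: continuation.* Equate expressions (A.7) and (A.8), multiply by $Z$ and continue to $\mathcal U$. Make substitution (A.1) and integrate against $\check\chi(\mu)$, with $\chi\in\mathcal C$. Writing $f=\phi_\infty|D|^{n-2}$, we obtain
$$
Ch^{n'}Z\,\langle\hat f,\chi K_{s,d}\rangle=\int F(M)\Bigl\{\int\chi(\omega)s^{-1/2}e^{\mathrm i\omega M-\omega^2/(2s)}\mathrm d\omega\Bigr\}\mathrm dM,\tag{A.9}
$$
where
$$
K_{s,d}(\omega,D)=s^{-1/2}\exp\Bigl\{-\frac{(\omega-dD)^2}{2s}-\frac{sabD^2}2+\frac{\mathrm id(b-a)D^2}2\Bigr\}.
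$$

Let $s\downarrow0$, with $d$ in a compact subset of $\mathbb R\setminus\{0\}$. Since $\operatorname{Re}g=s$, we have $|F|\le Cs^{-n'}$. The support of $\chi$ excludes 0, so the right-hand side of equation (A.9) is $O(s^j)$ for every $j$.

On the left-hand side, $|h|\ge d^2/s$. Also $Z=|d|^{-n'}z_\pm(s/|d|)$, where the sign is that of $d$ and
$$
z_\pm(w)=\int k(\beta)\Bigl(w\pm\mathrm i\,\frac{a-\beta}{ab}\Bigr)^{-n'}\rho(\mathrm d\beta).
$$
Both $k$ and the density of $\rho$ are analytic near $\beta=a$. Indent the path of integration there, upwards for $z_+$ and downwards for $z_-$. This shows that $z_\pm$ extends holomorphically to a neighbourhood of 0. It is not identically 0, because $w^{n'}z_\pm(w)\to\int k\,\mathrm d\rho>0$ as $w\to\infty$. Thus $|Z|^{-1}=O(s^{-j_0})$ for some $j_0$. We conclude that
$$
\langle\hat f,\chi K_{s,d}\rangle\to0\quad\text{as }s\downarrow0,\text{ locally uniformly in }d\ne0.\tag{A.10}
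$$

*Step 4: inversion.* For $\chi_1\in\mathcal C$, we have the following convergence in the Schwartz space:
$$
\chi(\omega)\int\chi_1(d)K_{s,d}(\omega,D)\,\mathrm dd\ \longrightarrow\ \sqrt{2\pi}\,\chi(\omega)\chi_1(\omega/D)\,|D|^{-1}e^{\mathrm i(b-a)\omega D/2}.
$$
Indeed, for $D$ outside a suitable compact subset of $\mathbb R\setminus\{0\}$, we have $|\omega-dD|\ge C(1+|D|)$ on the supports of $\chi$ and $\chi_1$. The function and all its derivatives are negligible there. On that compact set, substitute $d=(\omega+w\sqrt s)/D$ and apply dominated convergence to each derivative.

By expression (A.10), $\hat f$ annihilates the limit. The map $(\omega,D)\mapsto(\omega,\omega/D)$ is a diffeomorphism of $(\mathbb R\setminus\{0\})^2$, and tensor products span a dense set of test functions. Hence $\hat f=0$ on this set, and $\phi_\infty$ does not depend on $M$. Equation (A.7) becomes
$$
c=Ch^{n'}\int\phi_\infty(D)e^{-hD^2/2}|D|^{n-2}\,\mathrm dD,
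$$
which depends only on $h$. $\square$

### A.4. Proofs of theorem 1 and corollary 1

Under a null distribution, the law of $(D,S_x^2,S_y^2)$ is symmetric in $D$. This gives sufficiency in all three parts. For necessity, fix $E$ and put $\phi=\phi_E$.

*Part (c).* The assumed symmetry gives $\mathbb E\{\phi\operatorname{sgn}(T)\mid|T|\}=0$. By lemma 1, $\phi\operatorname{sgn}(r)$ is free of $M$ and odd in $r$. Thus $\phi$ is free of $M$ and even in $r$.

*Part (a).* On $\{|T|\le L\}$ we have $\mathbb E(\phi\mid T)=c(\mu,u,v)$. As in part (c), $\phi$ is free of $M$ and even in $r$ on this set. Hence $c$ is free of $\mu$, and it is constant by lemma 2. Lemma 1 now shows that $\phi-c$ is odd in $r$. Being both odd and even, it vanishes. Take $\Pi$ to be the null law of $A$ given $|T|\le L$.

*Part (b).* The statistic $e^{-|T|}$ is a regular $p$-value. By theorem 2, $c=\mathbb E(\phi\mid|T|)$ is free of $\mu$. Every translate of $\phi$ in $M$ therefore satisfies
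$$
\mathbb E\{\phi(M+w,\cdot)\,\mathbb I(|T|\in J)\}=c(u,v)\,\mathbb P(|T|\in J)
$$
for all $J$ and all null distributions. The same holds for any weak\* limit $\psi$ of $(2R)^{-1}\int_{-R}^R\phi(M+w,\cdot)\,\mathrm dw$ as $R\to\infty$. Such a limit is free of $M$, so $c$ is constant by lemma 2. Apply lemma 1 to $\phi-c$. $\square$

For corollary 1, suppose that along a subsequence the probabilities of $\{A_k\in E_k\}$ at the two parameter values differ by at least $\delta>0$. Let $\phi$ be a weak\* limit of $\mathbb P(A_k\in E_k\mid\mathbf S)$ along a further subsequence. Then $\mathbb E(\phi\mid T)=\mathbb E\phi$ under every null distribution. Apply part (a) to a Bernoulli variable with success probability $\phi$. It follows that $\phi$ is constant. But its expectations at the two parameter values differ by at least $\delta$, which is a contradiction. $\square$

### A.5. Proof of proposition 1

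We first record that, if $W\sim\mathrm{beta}(\nu/2,1/2)$ and $0<x<1$, then
$$
C\nu^{-1/2}x^{\nu/2}\le\mathbb P(W\le x)\le x^{\nu/2}.\tag{A.11}
$$
The upper bound holds because $W$ has an increasing likelihood ratio relative to $\mathrm{beta}(\nu/2,1)$. The lower bound follows by dropping the factor $(1-w)^{-1/2}$ from its density.

Write $n_x=n_y=\nu+1$, and rescale so that $u=v=1$. The variables
$$
Z=D/\sqrt2,\qquad Q=S_x^2+S_y^2,\qquad W=4S_x^2S_y^2/Q^2
$$
are independent, with laws $N(0,1)$, $\chi^2_{2\nu}$ and $\mathrm{beta}(\nu/2,1/2)$. The primary statistic is a multiple of $T'=Z(2\nu/Q)^{1/2}$. At baseline $\mu$, the plug-in auxiliary statistic $T_2$ satisfies $T_2/\mu\to2\{n_x/(QW)\}^{1/2}$ as $\mu\to\infty$, with the errors held fixed.

Put $K=8/\{\alpha(1-\tau)\}$. We claim that there is a constant $C$ with the following property. For every $\nu\ge1$, there are $z,y>0$ such that $E=\{QW\le y\}$ satisfies
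$$
\mathbb P(T'>z,E)\ge K\,\mathbb P(T'>z)\,\mathbb P(E),\qquad\mathbb P(T'>z,E)\ge\exp(-C\nu^{1/3}).\tag{A.12}
$$

For large $\nu$, choose $w$ with $\exp(w^3/2)>K$, and take
$$
z=w\nu^{1/6},\qquad y=2\nu(1-w\nu^{-1/3})(1-\nu^{-1/2}).
$$
Integrating the density of $Q$ over $[y-1,y]$ and using Stirling's formula gives $\mathbb P(E)\ge\mathbb P(Q\le y)\ge\exp(-C\nu^{1/3})$. By inequality (A.11),
$$
\mathbb P(W\le1-\nu^{-1/2})\le\exp(-\sqrt\nu/2)=o\{\mathbb P(E)\}.
$$
Given $E$, therefore, $Q\le2\nu(1-w\nu^{-1/3})$ with probability tending to 1. Writing $\bar\Phi$ for the normal tail function, we obtain
$$
\mathbb P(T'>z\mid E)\ge\{1-o(1)\}\,\bar\Phi\{z(1-w\nu^{-1/3})^{1/2}\}\sim e^{w^3/2}\,\bar\Phi(z).
$$
Also $\mathbb P(T'>z)\sim\bar\Phi(z)$, because $T'\sim t_{2\nu}$ and $z^4/\nu\to0$. This proves expression (A.12) for large $\nu$.

For each of the finitely many remaining $\nu$, take $y=1/z$ and let $z\to\infty$. Then $\mathbb P(E)\to0$. Since $T'$ has a polynomial tail,
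$$
\mathbb P(T'>z,E^c)\le\bar\Phi[\{z/(2\nu)\}^{1/2}]=o\{\mathbb P(T'>z)\}.
$$
The first inequality in expression (A.12) thus holds for large $z$. The second follows by enlarging $C$.

Now consider the mixture model in the proposition. Put $\mathcal E=\{T_2\ge2\mu_m(n_x/y)^{1/2}\}$ and $\mathcal R=\mathcal E\cap\{T'>z\}$. For sufficiently large $\mu_m$,
$$
\mathbb P(\mathcal E)\le2m^{-1/2}\mathbb P(E),\qquad\mathbb P(\mathcal R)\ge\tfrac12m^{-1/2}\mathbb P(T'>z,E).
$$
By expressions (2.3) and (A.12),
$$
\mathbb E(T^\tau\mathbb I_{\mathcal R})\le\frac{\mathbb P(T'>z)\,\mathbb P(\mathcal E)}{1-\tau}\le\frac{4\,\mathbb P(\mathcal R)}{K(1-\tau)}=\frac\alpha2\,\mathbb P(\mathcal R).
$$
Markov's inequality gives
$$
\mathbb P(T^\tau\le\alpha)\ge\mathbb P(\mathcal R)/2\ge\tfrac14m^{-1/2}\exp(-C\nu^{1/3}).
$$
Since $\nu^{1/3}=o(\log m)$, with probability tending to 1 some score is at most $\alpha$. The rule then makes a rejection, and every rejection is false. $\square$

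### A.6. Proofs of theorem 3 and corollary 2

The law of $T^\circ$ follows from the independence of $D$ and $\mathbf D\sim N(0,I_\nu/h)$. Put $\vartheta=(v-u)/(2s)$. Gaussian regression gives
$$
(\bar X+\bar Y)/2=\eta+\vartheta D+e_0,\qquad\mathbf M=\vartheta\mathbf D+\mathbf e,\tag{A.13}
$$
where $(e_0,\mathbf e)\sim N(0,I_{\nu+1}/s)$ is independent of $(D,\mathbf D)$. Moreover, $\eta+e_0=T_2^*/\sqrt s$.

Let $R_0=\mathbf D^{\mathrm T}\mathbf e/\|\mathbf D\|$. Given $(D,\mathbf D)$, the variables $e_0,R_0,R_1,\dots,R_{\nu-1}$ are independent $N(0,1/s)$. On $\{|T^\circ|\le L\}$,
$$
\hat\mu_L=\eta+e_0+\nu^{-1/2}\{-T^\circ R_0+(L^2-T^{\circ2})^{1/2}R_1\}.
$$
The last term is conditionally $N\{0,L^2/(\nu s)\}$ and independent of $e_0,R_2,\dots,R_{\nu-1}$. This proves part (a).

In part (b), $T^\circ$ is tight, so $\mathbb P(|T^\circ|\le L)\to1$. The last display then gives $\hat\mu_L\sqrt s-T_2^*\to0$ in probability. Both $h\|\mathbf D\|^2/\nu$ and $s\sum_{j\ge2}R_j^2/(\nu-2)$ tend to 1 in probability, and the result follows. $\square$

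For corollary 2, part (a), let $O_i=(T_i^\circ,A_i^\circ\,\mathbb I\{|T_i^\circ|\le L\})$. On $|t_1|\le L$, theorem 3 shows that the null component of $f$ has the form $f_{10}(t_1)q^*(t_2)$. The set $\{P(t_1)>\tau\}$ lies in this range, so $q^\tau\ge q^*$.

Hence the score of feature $i$ is at least $\mathbb P(i\text{ is null}\mid O_i)$. The same inequality is immediate when $|T_i^\circ|>L$. The rejection set is a function of $O_1,\dots,O_m$. Given these variables, the expected false discovery proportion is at most the average of the rejected scores, which is at most $\alpha$.

For part (b), consider each null feature with $|T_i^\circ|>L$. Replace $A_i^\circ$ by an independent draw from the non-central $t$-distribution in theorem 3. The modified pairs satisfy the assumptions of the procedure. They all coincide with the original pairs except on an event of probability at most $m\,\mathbb P(|t_\nu|>L)$. $\square$

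Finally, $(1+t_\nu^2/\nu)^{-1}\sim\mathrm{beta}(\nu/2,1/2)$. Bound (3.2) and its asymptotic sharpness therefore follow from inequality (A.11).

### A.7. Proof of theorem 4

Choose units so that $h=1$. At $\sigma_x=\sigma_y$ we then have $s=4$. The data are equivalent to
$$
\mathbf d=(D,\mathbf D),\qquad\mathbf w=((\bar X+\bar Y)/2,\mathbf M).
$$
Let $\mathbf i_0$ be the first unit vector. By equation (A.13), the null distributions with $h=1$ are
$$
\mathbf d\sim N(0,I_{\nu+1}),\qquad\mathbf w\mid\mathbf d\sim N\{\mu\mathbf i_0+\vartheta\mathbf d,\ (\tfrac14-\vartheta^2)I_{\nu+1}\},\qquad|\vartheta|<\tfrac12.
$$

Fix $0<L'<L$ and condition on $F=\{L'<T^\circ\le L\}$, which depends only on $\mathbf d$. By assumption, the law of $\hat\mu$ given $F$ equals its law given $|T^\circ|\le L$.

For a constant $c$, compare the parameter values $(\mu+\delta,\vartheta=-c\delta)$ and $(\mu,\vartheta=0)$. The conditional means of $\hat\mu$ differ by $\delta$. The variance of $\mathbf w$ given $\mathbf d$ changes only by $O(\delta^2)$. The $\chi^2$-divergence between the two conditional laws is therefore
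$$
4\delta^2\,\mathbb E(\|\mathbf i_0-c\mathbf d\|^2\mid F)+o(\delta^2),
$$
where the Gaussian tails of $\mathbf d$ justify the expansion. Apply the Cauchy–Schwarz inequality, let $\delta\to0$ and optimize over $c$. This gives
$$
4\operatorname{var}(\hat\mu\mid F)\ge\Bigl[1-\frac{\{\mathbb E(D\mid F)\}^2}{\mathbb E(\|\mathbf d\|^2\mid F)}\Bigr]^{-1}.
$$

The norm $\|\mathbf d\|$ is independent of $T^\circ$, and $D=\|\mathbf d\|\,T^\circ/(\nu+T^{\circ2})^{1/2}$. We have $\mathbb E\|\mathbf d\|^2=\nu+1$. The Gaussian Poincaré inequality gives $\operatorname{var}\|\mathbf d\|\le1$, so $(\mathbb E\|\mathbf d\|)^2\ge\nu$. As $L'\uparrow L$, the limit of the expression in square brackets is therefore at most
$$
1-\frac{\nu L^2}{(\nu+1)(\nu+L^2)}=\frac{1+L^2/\{\nu(\nu+1)\}}{1+L^2/\nu}.\qquad\square
$$
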